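# A Symmetry Proof of the Privacy Bound for Accumulate and Serve Schedulers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two users share a scheduler, a malicious one (Bob) can use his own delays to estimate how many jobs the other (Alice) issued in a window of length $c$. The accumulate and serve policy limits this leak by releasing jobs only once every $T$ time units. The main theorem of Kadloor, Kiyavash and Venkitasubramaniam states that if Alice issues unit jobs as a Poisson process of rate $\lambda_2$, then Bob's long run mean square error is at least $\lambda_2c(1-c/T)_+$. We prove this theorem by rotating Alice's arrivals within each accumulate period, a change that Bob cannot detect, and comparing two variances. The proof computes no conditional distribution and has no case distinctions. It bounds the error in every single window, for all $c$ and $T$ and every alignment of the windows with the scheduler. It also applies to the proportional TDMA policy, and to Poisson bursts of unit jobs whose sizes are i.i.d. with finite variance.

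## I. Introduction

A user of a shared processor waits longer when the other users are busy, so his waiting times reveal something about their activity. Kadloor, Kiyavash and Venkitasubramaniam [1] measure this leak by the error that an attacker, Bob, makes in estimating the arrival counts of an innocuous user, Alice. They show that first-come-first-serve allows zero error. Time-division-multiple-access (TDMA) reveals nothing, but wastes capacity. Their main theorem [1, Theorem 5.1] concerns a policy between these extremes, *accumulate and serve*. For Poisson traffic, it guarantees at least a fraction $(1-c/T)_+$ of the privacy of TDMA, where $c$ is the resolution sought by Bob and $T$ is the batching period.

The proof in [1] begins by observing that Bob's departure times depend on Alice only through her batch totals. It hands these totals to Bob as side information, and shows by Bayes' rule that his own observations then become redundant. Next it assumes that $c$ divides $T$ and that the two time grids are aligned. It discards the other periods by conditional independence, obtains a binomial law from the order statistics property of the Poisson process, and averages the binomial variance over the batch total. The unaligned case and the passage to the time average are asserted without proof, and $c>T$ is discussed separately. One can reach the unaligned case along this route by summing binomial variances, but the other steps remain.

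We keep only the opening observation. Picture each accumulate period as a circle. Turning the circles changes neither the law of Alice's traffic nor anything Bob sees. His estimate therefore has the same covariance with the true count as with the count averaged over a full turn. The averaged count has at most $c/T$ times the variance of the true count, and Bob's error is at least the difference of the two variances.

This paper contributes the following.

1. *A short and complete proof of the main theorem of [1].* It consists of one symmetry and one variance computation. It needs no side information lemma, conditional law, alignment assumption or limiting argument.
2. *An exact error identity.* For Poisson unit jobs, the proof identifies the error in each window, even against an adaptive attacker. The bound is attained when the grids are aligned, $c$ divides $T$, and batches are served in order with Alice's jobs first.
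3. *Two further uses of the same proof.* It gives the bound of [1] for proportional TDMA. It also covers Poisson bursts of unit jobs with i.i.d. burst sizes of finite variance.

## II. Related Works

The model, the privacy metric, both policies and their Poisson bounds are due to [1], which is the closest work to ours. So is the observation that only batch totals reach the attacker. The same authors treat an attacker restricted to unit jobs in [2]. Our comparison is with the arXiv version of [1]; we have not consulted the full texts of [2], of the journal version of [1], or of Kadloor's dissertation [3]. Gong, Kiyavash and Venkitasubramaniam [4] bound the equivocation under accumulate and serve for Bernoulli traffic. They too condition on batch totals, and they give a separate proof when the clock period does not divide the accumulate period.

The tools we use are classical. Averaging over cyclic shifts underlies the ballot theorems of Takács [5]; see [6] for more recent work on processes with this symmetry. Our identity (5) is a form of the known fact that the conditional mean of an integrable Lévy process, given its values at the two ends of an interval, is linear in between [7], [8]. The step from (5) to the error is the usual orthogonality argument of least squares. Our contribution is to apply these ideas to the scheduler. We prove what we need directly and invoke no result from these works.

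Section III sets up the model. Section IV states the bounds and their consequences, and Section V concludes. The main proof is in Appendix A.

## III. System Model and Definitions

A unit rate server with an infinite buffer starts empty at time $0$. Alice issues jobs of size one according to a Poisson process of rate $\lambda_2\in(0,1)$. That is, her counts in disjoint sets of times are independent, and the count in a set of length $\ell$ is Poisson with mean and variance $\lambda_2\ell$.

Bob knows the policy and the law of Alice's traffic. He issues jobs at times $t_1^n$ with sizes $s_1^n$, and sees their departure times $t_1'^{\,n}$. We write $O=(t_1^n,s_1^n,t_1'^{\,n})$ for his observations. He may randomize, and he may adapt his jobs to the departures he has already seen. All coin tosses of Bob and of the scheduler are collected in a random element $R$, independent of Alice's arrivals.

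### A. The privacy metric

Fix a resolution $c>0$ and an offset $\tau\ge0$. The $k$th *clock period* is
$$I_k=(\tau+(k-1)c,\ \tau+kc],$$
and $X_k$ is the number of jobs Alice issues in it. The offset allows the clock to be out of phase with the scheduler. The privacy of a policy is
$$\mathcal E^{c,\lambda_2}_{\mathrm{Policy}}=\liminf_{N\to\infty}\ \inf\ \frac1N\sum_{k=1}^N\mathbf E\Big[\big(X_k-\mathbf E[X_k\mid O]\big)^2\Big],\tag{1}$$
where the infimum is over attacks with $\sum_i s_i<(1-\lambda_2)Nc$.

The corresponding display in [1] uses a limit and omits the factor $1/N$, although the text there treats it as a time average. We bound every term of the sum from below, so our bounds hold under either reading.

Guessing the mean of $X_k$ gives the error $\mathcal E^{c,\lambda_2}_{\mathrm{Max}}=\lambda_2c$, which is therefore the most privacy a policy can offer. We write $x_+=\max\{x,0\}$, and $|I|$ for the length of $I$.

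## IV. Privacy Guarantees for the Scheduling Policies

### A. Accumulate and Serve Policy

Fix $T>0$. The $m$th *accumulate period* is $J_m=((m-1)T,mT]$, and $B_m$ is the number of jobs Alice issues in it. Jobs arriving in $J_m$ are held until time $mT$. They are then released to the server one user after the other, in a fixed order.

Alice's jobs are identical, so her part of the release at time $mT$ is described completely by $B_m$. The policy therefore has the following property.

> **(P)** Bob's observations $O$ are a function of $R$ and $B_1,B_2,\dots$

For an adaptive Bob this follows by induction on $m$. The earlier releases determine the service during $J_m$. The service so far and $R$ determine the jobs Bob issues during $J_m$. Those jobs and $B_m$ determine the next release.

### B. Analysis

**Theorem 4.1.** *Suppose Alice issues unit jobs as a Poisson process of rate $\lambda_2$, and the scheduler uses accumulate and serve. Let $c,T>0$ and $\tau\ge0$. For every attack, every $k$, and every estimate $Y$ computed from Bob's observations,*
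$$\mathbf E\big[(X_k-Y)^2\big]\ \ge\ \lambda_2c\Big(1-\frac cT\Big)_+.\tag{2}$$
*Consequently,*
$$\mathcal E^{c,\lambda_2}_{\mathrm{AccServe}}\ \ge\ \mathcal E^{c,\lambda_2}_{\mathrm{Max}}\Big(1-\frac cT\Big)_+.\tag{3}$$

*Proof.* See Appendix A. ∎

Inequality (3) is Theorem 5.1 of [1]. We add three remarks.

- Since (2) holds for each $k$, Bob cannot beat the bound in one chosen clock period by neglecting the others. His rate constraint is never used.

- The proof gives an identity. With $p_m=|I_k\cap J_m|/T$ and $S=\sum_mp_mB_m$, every estimate with finite second moment satisfies
$$\mathbf E\big[(X_k-Y)^2\big]=\lambda_2c-\lambda_2T\sum_mp_m^2+\mathbf E\big[(S-Y)^2\big].\tag{4}$$
Only the last term depends on what Bob does.

- The bound can be attained. Suppose batches are served in order of release, with Alice's jobs first in each. Let Bob issue one job of size $s$ in each accumulate period up to the end of the horizon, with $s$ small enough to meet his rate constraint. Setting $t'_0=0$, his departure times satisfy
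$$t'_m=\max\{mT,t'_{m-1}\}+B_m+s.$$
He thus recovers each $B_m$ and can take $Y=S$. If also $\tau=0$ and $T$ is a multiple of $c$, the only nonzero $p_m$ equals $c/T$. By (4), equality then holds in (3).

### C. Proportional TDMA (p-TDMA) Policy

Under p-TDMA, each time slot is reserved for one user and stays idle if that user has no work. Initially the slots alternate. At times $L,2L,\dots$, the scheduler computes the users' empirical arrival rates. It then reserves each slot of the next *adaptation period* at random, with probabilities proportional to those rates. The following is Theorem 5.2 of [1].

**Theorem 4.2.** *If Alice issues unit jobs as a Poisson process of rate $\lambda_2$, then for every $c>0$, $\tau\ge 0$ and adaptation period $L$,*
$$\mathcal E^{c,\lambda_2}_{\text{p-TDMA}}\ \ge\ \mathcal E^{c,\lambda_2}_{\mathrm{Max}}\Big(1-\frac cL\Big)_+.$$

*Proof.* Define $J_m$ and $B_m$ with $T=L$. Bob's service depends only on his own jobs and on the reservations. The reservations for $J_m$ depend only on $R$, on his earlier jobs, and on $B_1,\dots,B_{m-1}$. By induction on $m$, property (P) holds. Appendix A uses nothing else about the policy. ∎

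### D. Bursty Arrivals

**Theorem 4.3.** *Suppose instead that Alice issues bursts of unit jobs at the epochs of a Poisson process of rate $\nu$. Let the burst sizes be i.i.d. copies of $W$, independent of the epochs, with $\sigma^2=\nu\,\mathbf E[W^2]<\infty$. Under accumulate and serve, for every attack, every $k$ and every estimate $Y$ computed from Bob's observations,*
$$\mathbf E\big[(X_k-Y)^2\big]\ \ge\ \sigma^2c\Big(1-\frac cT\Big)_+.$$

*Proof.* Counts in disjoint sets are still independent, and the law of a count still depends only on the length $\ell$ of the set. Hence the rotation in Appendix A preserves the law of the traffic. A count now has mean $\nu\,\mathbf E[W]\,\ell$ and variance $\sigma^2\ell$. So $X$ and $S$ in Appendix A again have equal means, and (6) holds with $\sigma^2$ in place of $\lambda_2$. ∎

Here $\sigma^2c$ is Bob's error without any observations, so the policy guarantees the same fraction of the maximum privacy as before.

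## V. Concluding Remarks

The privacy guarantee of accumulate and serve follows from a symmetry shared by the traffic and the scheduler. Rotating arrivals within accumulate periods preserves the law of the former and is invisible to the latter. Once this is used, only means and variances of counts enter, and the alignment of the two time grids needs no separate treatment. The argument does not cover traffic that lacks this symmetry, such as traffic whose rate varies predictably within an accumulate period.

## References

[1] S. Kadloor, N. Kiyavash, and P. Venkitasubramaniam, "Mitigating timing side channel in shared schedulers," arXiv:1302.6123, 2013. Journal version in *IEEE/ACM Transactions on Networking*, 2016.

[2] S. Kadloor, N. Kiyavash, and P. Venkitasubramaniam, "Mitigating timing based information leakage in shared schedulers," in *Proc. IEEE INFOCOM*, 2012.

[3] S. Kadloor, *Scheduling with Privacy Constraints*. Ph.D. dissertation, University of Illinois at Urbana-Champaign, hdl.handle.net/2142/46692.

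[4] X. Gong, N. Kiyavash, and P. Venkitasubramaniam, "An information theoretic study of timing side channels in two-user schedulers," arXiv:1306.3484, 2013.

[5] L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.

[6] L. Chaumont and G. Uribe Bravo, "Shifting processes with cyclically exchangeable increments at random," arXiv:1405.1335, 2014.

[7] J. Jacod and P. Protter, "Time reversal on Lévy processes," *Annals of Probability*, vol. 16, 1988.

[8] R. Mansuy and M. Yor, "Harnesses, Lévy bridges and Monsieur Jourdain," arXiv:math/0406563, 2004.

## Appendix A: Proof of Theorem 4.1

Write $I=I_k$ and $X=X_k$. We may assume $\mathbf E[Y^2]<\infty$, since otherwise the error is infinite. Put
$$p_m=\frac{|I\cap J_m|}{T},\qquad S=\sum_mp_mB_m.$$
Only finitely many $p_m$ are nonzero, and they sum to $c/T$. In particular, $\mathbf E[S]=\lambda_2c=\mathbf E[X]$.

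Join the ends of each $J_m$ to form a circle. Rotate Alice's arrivals on every circle by the same amount $\theta\in[0,T)$, and let $X^\theta$ be the number of them that then lie in $I$. The rotation is a length preserving bijection of the time axis, so the rotated arrivals are again Poisson of rate $\lambda_2$ and independent of $R$. It changes no $B_m$, so by (P) it does not change $Y$. Hence $\mathbf E[XY]=\mathbf E[X^\theta Y]$ for every $\theta$.

During a full turn, an arrival in $J_m$ lies in $I$ for a fraction $p_m$ of the values of $\theta$. Thus $\frac1T\int_0^TX^\theta\,d\theta=S$, and averaging over $\theta$ gives
$$\mathbf E[XY]=\mathbf E[SY].\tag{5}$$
(Fubini's theorem applies because $|X^\theta Y|\le|Y|\sum_{m:p_m>0}B_m$, which is integrable.)

Now expand the two squares below. The cross terms cancel by (5), and $X$ and $S$ have equal means, so
$$\begin{aligned}
\mathbf E\big[(X-Y)^2\big]-\mathbf E\big[(S-Y)^2\big]
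&=\operatorname{Var}X-\operatorname{Var}S\\
&=\lambda_2c-\lambda_2T\sum_mp_m^2\\
&\ge\lambda_2c-\lambda_2T\Big(\sum_mp_m\Big)^2=\lambda_2c\Big(1-\frac cT\Big).
\end{aligned}\tag{6}$$
Both expectations on the left are nonnegative, which gives (2). Taking $Y=\mathbf E[X_k\mid O]$ in each term of (1) gives (3). ∎
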